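# Small-sample estimation of the mutational support on balanced genealogies with a molecular clock

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how small a fraction $p$ of a population of $m$ genomes can be sequenced if the total number of mutated sites is to be estimated with vanishing relative error. Distribution-free methods require $1/p=O(\log m)$. We assume contemporaneous genomes on one unknown genealogy, infinite-sites mutations at a constant rate, and an expected support at least proportional to $m$. We also assume that the genealogy is *balanced*: at each time, clade sizes divided by their mean are rarely near zero and have a bounded moment of the form $\mathbb E\exp(u^\alpha)$. Neutral genealogies with arbitrary demography are balanced with high probability. For $1/2\le\alpha<1$ and a bounded expected number of mutations per genome, estimation over the balanced class is possible if and only if $\log(1/p)=o(\log m/\log\log m)$. With no bound on the number of mutations per genome, $\log(1/p)=o(\sqrt{\log m})$ suffices, and for $\alpha=1/2$ this is optimal up to a factor $\sqrt{\log\log m}$. For $\alpha<1/2$, the reach of every estimator collapses to $1/p\le(\log m)^{1+o(1)}$.

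**Index Terms**—Small-sample support estimation, Weighted polynomial approximation, Molecular clock, Coalescent, Moment problem.

## 1 INTRODUCTION

A viral population accumulates mutations as it spreads, and most of them are carried by few hosts. Rana, Chien, Peng and Milenkovic [1] call the number of sites mutated in at least one host the *mutational support*. They estimated it for SARS-CoV-2 by treating observed mutations as independent draws and applying a weighted Chebyshev estimator to the site counts. Their aim was to learn the support from as few genomes as possible.

For independent draws the limit is known: in the worst case, a sample can be extrapolated only by a logarithmic factor [2], [3], [4], [5]. The same lower bounds hold when each observation is an arbitrary set of bounded size, even for estimators that use co-occurrences [6]. Predictors of new variants in genetics typically use the site frequency spectrum, either alone [7] or with a prior [8].

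Genomes, however, are not arbitrary sets. They descend from one another and acquire mutations at a roughly constant rate. The difficulty is that they carry few mutations, about eight each in the data of [1], so individual branches of the genealogy cannot be dated accurately. We ask whether such a weak clock changes the limit.

We make two contributions. First, we give an estimator that extrapolates by factors up to $\exp(o(\log m/\log\log m))$ when genomes carry only $O(1)$ mutations on average. It assumes balanced clades and a support of order $m$, but no smoothness or parametric form for the population history. In a balanced genealogy, mutations *of one age* have a common frequency scale, so a polynomial estimator of bounded degree counts the unseen ones. Its coefficients are powers of $1/p$, so different ages must be separated with very little leakage. We show that the clock achieves this, on aggregate, with exponentially small error.

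Second, we prove that this range is optimal over balanced genealogies and determine how it depends on the amount of mutation. We also locate the tail exponent of clade sizes, $\alpha=1/2$, below which the gain disappears. Finally, additive estimators, including those of [1], [3], [4], remain limited to a logarithmic factor in mean square error on the same class.

Several ingredients have precedents. Singleton counts were used to measure terminal branches in [9], [10], and the distribution of terminal branch lengths is estimated in [11]. The scale $\log m/\log\log m$ is familiar from Poisson mixtures [12]. Moment matching is the standard route to lower bounds [3], [13], and $1/2$ is the Stieltjes–Hardy boundary in the moment problem [14]. Limits on inferring demography, a different target, appear in [15], [16]. To our knowledge, the effect of a finite-rate clock on the extrapolation limit has not been determined before.

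Our results are asymptotic, and the model excludes recombination, recurrent mutation, rate variation between lineages and sequencing errors. Section 2 describes the model and the estimator. Section 3 gives the lower bounds. Proofs are in the Supplement.

## 2 METHODS

### 2.1 Organization of the population

A *genealogy* of height $H<\infty$ is a right-continuous family of partitions $\Pi_t$ of $[m]$, $0\le t<H$, which coarsen as the age $t$ increases. A block $c\in\Pi_t$ is a *lineage*, and $w_c$ is its size. Put
$$A(t)=|\Pi_t|,\qquad \bar w(t)=m/A(t),\qquad L=\int_0^HA(t)\,dt,$$
with $A(t)=0$ for $t\ge H$.

Mutations fall on the lineages as a Poisson process of rate one. Each occurs at a new site and is inherited by all members of its lineage. A genome therefore carries $\mathrm{Poi}(H)$ mutations relative to the ancestral reference, and the mutational support is $S\sim\mathrm{Poi}(L)$.

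Fix $\alpha\in(0,1)$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a large absolute constant. A genealogy is *balanced* if
$$\frac1{A(t)}\sum_{c\in\Pi_t}\left[\exp\big((w_c/\bar w(t))^\alpha\big)+\log^+\frac{\bar w(t)}{w_c}\right]\le\kappa\qquad\text{for all }t<H.\tag{1}$$
This condition places no restriction on the merger times.

Let $\mathcal G_\alpha(m,h,d)$ be the set of balanced genealogies with $L\ge hm$ and $H\le d$. The parameters $h$ and $d$ may depend on $m$. Throughout, $\inf_m h>0$ and $2h\le d\le\infty$. When $d=O(h)$, the support is comparable to the total number of mutation occurrences, which is the regime measured by the normalized loss of [1]. An exponentially growing population, with $A(t)\approx me^{-t/h}$, has $L\approx hm$ and $H\approx h\log m$.

Call a random genealogy *neutral* if it is obtained from singletons by successively merging uniformly chosen pairs of lineages, at arbitrary times [17], [18]. Kingman's coalescent with any population size history is an example.

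**Proposition 2.1.** *A neutral genealogy satisfies (1) with probability at least $1-C_\alpha\kappa^{-4}$.*

### 2.2 Data model

Each individual is sequenced independently with probability $p=p_m\le1/2$, and $n=pm$. We observe which sequenced genomes carry which mutations. Neither the genealogy nor the ages of mutations are observed. The parameters $m,p,h,d,\alpha,\kappa$ are known.

The support is *learnable* on $\mathcal G_\alpha(m,h,d)$ if for every $\varepsilon>0$ there are estimators with
$$\sup_{\mathcal G_\alpha(m,h,d)}\mathbb P\big(|\hat S-S|>\varepsilon S\big)\to0\qquad(m\to\infty).$$
The genealogy is fixed here, and the probability is over the sample and the mutations. With $x_*=\min(x,\log m)$, the governing quantity is
$$K=\sqrt{\frac{h_*}{d_*}}\cdot\frac{\log m}{\log(e\log m/d_*)}.\tag{2}$$
It satisfies $0.8\sqrt{h_*\log m}\le K\le\log m$.

### 2.3 An age-stratified support estimator

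For a sequenced genome $v$ and $j\ge1$, let $Y_{v,j}$ be the number of its mutations that occur in at most $j$ sequenced genomes. The estimator uses only these counts, for boundedly many $j$, and the number $S_{\rm obs}$ of observed sites.

Let $\tau_{v,j}$ be the first age at which the lineage of $v$ has more than $j$ sequenced members, or $H$ if there is no such age. Given the sample, $Y_{v,j}\sim\mathrm{Poi}(\tau_{v,j})$. Define the distribution functions
$$G_j(t)=\frac1n\,\mathbb E\,\#\{v\text{ sequenced}:\tau_{v,j}\le t\},\qquad G_0=1.$$
For $t<H$ we have $G_j(t)=\frac1m\sum_cw_c\,\mathbb P(\mathrm{Bin}(w_c-1,p)\ge j)$, and therefore
$$\sum_{c\in\Pi_t}\binom{w_c}{j}p^j(1-p)^{w_c-j}=\frac nj\big(G_{j-1}(t)-G_j(t)\big).\tag{3}$$

The relevant values of $G_j$ can be as small as $p^j$. The next lemma reaches such values at the price of a small error in $t$. Write $\|g\|_V=|g(\infty)|+\sum_{y\ge0}|g(y+1)-g(y)|$.

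**Lemma 2.2.** *Fix $\varepsilon\in(0,1)$ and $\beta\in(1,2]$. There is $c>0$ such that, for large $m$ and every $t\ge\varepsilon h$, some function $g_t$ with $\|g_t\|_V\le m^{1/8}$ satisfies*
$$\mathbf 1_{\{\tau\le t/\beta\}}-e^{-cK}\le\mathbb E\,g_t(\mathrm{Poi}(\tau))\le\mathbf 1_{\{\tau\le\beta t\}}+e^{-cK}\qquad(0\le\tau\le d).$$

Applying the lemma with $\sqrt\beta$ on a geometric grid, we may take $g_t$ piecewise constant in $t$. Let $\hat G_j(t)$ be $n^{-1}\sum_vg_t(Y_{v,j})$ clipped to $[0,1]$, and let $\hat G_0=1$.

Next we estimate the expected number of unseen lineages of age $t$,
$$U(t)=\sum_{c\in\Pi_t}(1-p)^{w_c}.$$
We take $\alpha=1/2$; larger $\alpha$ reduces to this case on replacing $\kappa$ by $\kappa+e$. Put $\kappa'=24\kappa$ and $u_0=e^{-2\kappa/\varepsilon}$, and let $\theta>0$ be a small constant. Choose a polynomial $P$ with $P(0)=0$ and
$$|1-P(u)|\le\mathbf 1_{\{u\le u_0/(2\kappa')\}}+\frac{\varepsilon}{2\kappa}\,e^{\theta\sqrt{u/2}}\qquad(u\ge0).\tag{4}$$
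It exists by Bernstein's weighted approximation theorem, and its degree $J$ does not depend on $m$.

For $s\ge1$, expand $P(w/s)=\sum_{j=1}^Ja_j(s)\binom wj$ and set
$$\Phi_s(G)=\sum_{j=1}^Ja_j(s)\Big(\frac{1-p}p\Big)^j\frac nj\,(G_{j-1}-G_j).$$
By (3), $\Phi_s(G(t))=\sum_c(1-p)^{w_c}P(w_c/s)$. This approximates $U(t)$ when $s$ is comparable to $\bar w(t)$.

Put $\hat s(t)=1+\hat G_1(t)/p$. If $\hat G_1(t)>1-2\theta$, let $\hat U(t)=0$. Otherwise let $\hat U(t)$ be $\Phi_{\hat s(t)}(\hat G(t))$ clipped to $[0,\,2\kappa'm/\hat s(t)]$. The estimator is
$$\hat S=S_{\rm obs}+\int_{\varepsilon h}^\infty\hat U(t)\,dt,\tag{5}$$
with $\hat S=0$ if the integral diverges.

**Theorem 2.3.** *Let $1/2\le\alpha<1$. If $\log(1/p)=o(K)$, the support is learnable on $\mathcal G_\alpha(m,h,d)$. For suitable $\theta$ and $\beta$ depending only on $\varepsilon$ and $\kappa$, the estimator (5) satisfies $\mathbb P(|\hat S-S|>5\varepsilon S)\to0$ uniformly on this class.*

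*Remark.* Let $\kappa$ grow slowly with $m$ and apply Proposition 2.1. The same condition on $p$ then gives consistent estimation under every neutral model in which $L\ge hm$ and $H\le d$ hold with probability tending to one.

## 3 RESULTS AND DISCUSSION

### 3.1 The extrapolation limit

**Theorem 3.1.** *Suppose the support is learnable on $\mathcal G_\alpha(m,h,d)$.*

*(a) If $d_*=O(h_*)$, then $\log(1/p)=o(K)$.*

*(b) If $\alpha=1/2$ and $d\le\log m/(\log\log m)^2$, then $\log(1/p)=o(K)$.*

*(c) If $\alpha=1/2$, then for all $h$ and $d$, $\log(1/p)=o(K\sqrt{\log\log m})$.*

Table 1 lists the main consequences of Theorems 2.3 and 3.1.

TABLE 1: Learnability for $\alpha=1/2$.

| Regime | Sufficient condition on $\log(1/p)$ | Necessary? |
|---|---|---|
| $h$ and $d$ bounded | $o(\log m/\log\log m)$ | Yes |
| $h$ bounded, $d=(\log m)^a$, $0<a<1$ | $o((\log m)^{1-a/2}/\log\log m)$ | Yes |
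| $h$ bounded, $d\ge\log m$ | $o(\sqrt{\log m})$ | Up to $\sqrt{\log\log m}$ |
| $h\ge\log m$ | $o(\log m)$ | Yes |

When mutations are scarce, the obstruction is that recent mergers of small clades can be imitated by older mergers of large clades. Shifting the age costs a factor exponential in $K$. This is affordable once clades of that size can escape the sample.

### 3.2 The roles of balance and linkage

The tail exponent in Theorem 2.3 cannot be lowered.

**Theorem 3.2.** *Let $\alpha<1/2$ and $\gamma>0$. If $1/p\ge(\log m)^{1+\gamma}$ for infinitely many $m$, the support is not learnable on $\mathcal G_\alpha(m,h,d)$.*

Balance does not help additive estimators. Let $N_i$ be the number of sequenced genomes mutated at site $i$.

**Proposition 3.3.** *Let $h\le m$ and $\hat S=\sum_ig(N_i)$, where $g(0)=0$ and $g$ may depend on all known parameters. If $\mathbb E(\hat S-S)^2/L^2\to0$ uniformly on $\mathcal G_\alpha(m,h,d)$, then $1/p=O(\log m)$.*

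The estimator (5) avoids this limit by recording which rare mutations occur in the same genome.

## CONCLUSION

On balanced genealogies with $\alpha\ge1/2$ and support of order $m$, a clock with $O(1)$ mutations per genome raises the extrapolation factor from logarithmic to exactly $\exp(o(\log m/\log\log m))$. Two questions remain. For deep genealogies our bounds differ by $\sqrt{\log\log m}$ in the exponent when $\alpha=1/2$, and we have no matching lower bound for larger $\alpha$. Also, our lower bounds concern the balanced class, so a larger range may be attainable under exact neutrality.

## SUPPLEMENT

We use the following classical facts. Here $T_N$ is the Chebyshev polynomial.

**(F1)** (Bernstein; see [19].) For bounded continuous $f$ on $\mathbb R$ and $b>0$, the infimum over polynomials $Q$ of $\sup_x|f(x)-Q(x)|e^{-b|x|}$ is zero. To obtain (4), apply this to $f(x)=\min(1,2\kappa'x^2/u_0)$, take the even part of $Q$, subtract its value at $0$, and put $u=x^2$.

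**(F2)** (Jackson; see [20].) A $\Lambda$-Lipschitz function on $[-1,1]$ is within $C\Lambda/N$ of a polynomial of degree $N$.

**(F3)** (Chebyshev, V. Markov; see [20].) Let $Q$ have degree at most $N$. If $|Q|\le1$ on $[-1,1]$, then $|Q(x)|\le(2|x|)^N$ for $|x|\ge1$. If $|Q|\le1$ on $[0,1]$, the absolute values of its coefficients sum to at most $T_N(3)\le6^N$.

**(F4)** (Ehlich–Zeller, Rivlin–Cheney; see [21].) If $|Q|\le2$ at $1,\dots,W$ and $|Q(1)-Q(2)|\ge1/3$, then $\deg Q\ge c\sqrt W$.

### S1 Proof of Proposition 2.1

The case of one lineage is trivial. When $a\ge2$ lineages remain, their sizes in random order form a uniform composition of $m$ into $a$ parts [17]. One part $w$ satisfies
$$\mathbb P(w>i)\le\Big(1-\frac{a-1}{m-1}\Big)^i\le e^{-i/(2\bar w)},\qquad\mathbb P(w\le i)\le i/\bar w.$$
Hence both summands in (1) have fourth moments bounded in terms of $\alpha$. Each is monotone in $w$.

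The parts are shifted Dirichlet-multinomial variables, so they are negatively associated [22]. For such variables, the expectation of a convex function of the sum is at most its value under independence [23]. Apply this to the fourth central moment of each of the two sums. For $\kappa$ large in terms of $\alpha$, (1) then fails at stage $a$ with probability at most $C_\alpha\kappa^{-4}a^{-2}$. Summing over $a$, and enlarging $C_\alpha$ to cover smaller $\kappa$, proves the claim. ∎

### S2 Proof of Lemma 2.2

Put
$$N=\Big\lfloor\frac{\log m}{32\log(e\log m/d_*)}\Big\rfloor,\qquad D=\min(d,32N)\le d_*.$$
Then $K\le64N\sqrt{h_*/d_*}\le64N$. If $t\ge d$, take $g_t\equiv1$. If $t\ge N/2$, take $g_t(y)=\mathbf 1_{\{y\le t\}}$ and use the Chernoff bound.

Otherwise $t<D$. Consider the even piecewise linear function equal to $0.8$ for $|x|\le\sqrt{t/(\beta D)}$ and to $0.2$ for $|x|\ge\sqrt{t/D}$. Apply (F2), take the even part, and substitute $x^2=\tau/D$. This gives a polynomial $R_0:[0,D]\to[0,1]$ of degree $N_0=O_\beta(\sqrt{D/t})$, with $R_0\ge0.7$ on $[0,t/\beta]$ and $R_0\le0.3$ on $[t,D]$.

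Since $t\ge\varepsilon h$, we have $N_1=\lfloor N/N_0\rfloor\ge cK$. Apply the usual majority amplification:
$$R(\tau)=\mathbb P\big(\mathrm{Bin}(N_1,R_0(\tau))\ge N_1/2\big)=\sum_{l\le N}r_l\tau^l.$$
This polynomial maps $[0,D]$ into $[0,1]$. It is within $e^{-cK}$ of $1$ on $[0,t/\beta]$ and of $0$ on $[t,D]$. By (F3), $\sum_l|r_l|D^l\le6^N$.

With $(y)_l$ the falling factorial, define $g_t(y)=\sum_lr_l(y)_l\mathbf 1_{\{y\le l+N\}}$. Then
$$\mathbb E\,g_t(\mathrm{Poi}(\tau))=R(\tau)\,\mathbb P(\mathrm{Poi}(\tau)\le N).$$
The second factor is at least $1-e^{-cN}$ for $\tau\le N/2$, which proves the required bounds on $[0,D]$. If $\tau=uD\le d$ with $u>1$, then $D=32N$, and the product has modulus at most $(6u)^Ne^{-4uN}\le e^{-N}$.

Finally, $g_t$ vanishes above $2N$, and
$$|g_t|\le6^N\max(1,2N/D)^N\le(6\log m/d_*)^N\le m^{1/16}.$$
Thus $\|g_t\|_V\le m^{1/8}$ for large $m$. ∎

### S3 Proof of Theorem 2.3

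Constants $C$ depend only on $\varepsilon$ and $\kappa$. We choose $\theta$, then $P$, then a number $\zeta\le\theta/4$, and finally $\beta$.

*Step 1: estimating $G_j$.* Fix $j\le J$. For $y\le\infty$, let $Z(y)$ count the sequenced $v$ with $Y_{v,j}\le y$. Given the sample, each $Y_{v,j}$ is independent of all but at most $j-1$ others. The expected conditional variance of $Z(y)$ is therefore at most $jn$.

Adding an individual $v'$ to the sample changes $\tau_{v,j}$ only if some lineage contains $v$ and $v'$ and has exactly $j$ previously sequenced members. The lineages containing $v'$ are nested, so at most $j$ genomes $v$ are affected. The conditional mean of $Z(y)$ thus changes by at most $j+1$. The Efron–Stein inequality now gives $\operatorname{Var}Z(y)\le2(j+1)^2n$.

By monotonicity, it suffices to control $Z$ at $O(n^{1/4})$ points: those where $\mathbb EZ$ crosses a multiple of $n^{3/4}$, their predecessors, and $\infty$. Chebyshev's inequality gives $\sup_y|Z(y)-\mathbb EZ(y)|\le2n^{3/4}$ with probability $1-O(n^{-1/4})$.

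Since $n=m^{1-o(1)}$, summation by parts and Lemma 2.2 show that, with probability tending to one,
$$G_j(t/\beta)-\eta\le\hat G_j(t)\le G_j(\beta t)+\eta\qquad(j\le J,\ t\ge\varepsilon h),\tag{6}$$
where $\eta=e^{-cK}+m^{-1/10}$. As $\log(1/p)=o(K)$, eventually $\eta\le\zeta p^J$.

*Step 2: consequences of balance.* Fix $t<H$ and put $s(t)=1+G_1(t)/p$, so that $s\ge1$ and $ps\le2$. Let $W$ be the size of the lineage of a uniformly chosen individual. Then $\mathbb E[1/W]=1/\bar w$. From $u^j\le(2j)!\,e^{\sqrt u}$ we get $\mathbb EW^j\le(2j+2)!\,\kappa\bar w^j$.

Let $\xi=(1-p)^{W-1}$, so that $\mathbb E\xi=1-G_1$. We have $p(W-1)\xi\le1-\xi\le p(W-1)$, and hence $\mathbb E[W\xi]\le s\le\mathbb EW$. By Cauchy–Schwarz, $(\mathbb E\xi)^2\le\mathbb E[W\xi]\,\mathbb E[1/W]$. Together with $G_j\le p^j\mathbb EW^j$, this gives
$$(1-G_1)^2\,\bar w\le s\le\kappa'\bar w,\qquad G_j\le C(p\bar w)^j\quad(j\le J).\tag{7}$$

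By (1), at most $\varepsilon A/2$ lineages have $w_c\le u_0\bar w$. Thus $U\le(\varepsilon/2+e^{-u_0p\bar w})A$. Jensen's inequality gives $1-G_1\ge e^{-2\kappa'p\bar w}$. We can therefore fix $\theta\in(0,1/4)$ such that
$$G_1(t)\ge1-3\theta\quad\Longrightarrow\quad U(t)\le\varepsilon A(t).\tag{8}$$
This also holds trivially for $t\ge H$. Finally, (1) and (4) give
$$|\Phi_{s'}(G(t))-U(t)|\le\varepsilon A(t)\qquad\text{for all }s'\ge1\text{ in }[\theta^2\bar w/2,\ 2\kappa'\bar w].\tag{9}$$

*Step 3: integrating over ages.* Assume (6). For $t\ge\varepsilon h$, write $t_-=t/\beta$ and $s_-=s(t_-)$.

If $G_1(t_-)>1-\theta$, then $\hat U(t)=0$, and the error is at most $\varepsilon A(t)$ by (8). For every other $t$, (7) gives $m/s_-\le A(t_-)/\theta^2$. Call such a $t$ *smooth* if
$$G_j(\beta t)-G_j(t_-)\le\zeta(ps_-)^j\qquad\text{for all }j\le J,$$
and *rough* otherwise.

At a smooth $t$ we have $|\hat G_j(t)-G_j(t)|\le2\zeta(ps_-)^j$. In particular $|\hat G_1-G_1|\le\theta$ and $s(t)/2\le\hat s\le2s(t)$. If $\hat G_1>1-2\theta$, then (8) applies again.

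Otherwise $G_1(t)\le1-\theta$. By (7), $\hat s$ lies in the range of (9) and $U(t)$ lies in the clipping interval. The coefficient $a_j(s)$ is a $j$th difference of $P$ with step $1/s$, so $|a_j(s)|\le Cs^{-j}$. Hence
$$|\Phi_{\hat s}(\hat G)-\Phi_{\hat s}(G)|\le C\sum_{j\le J}(p\hat s)^{-j}\,n\,\zeta(ps_-)^{j-1}\le C\zeta\,\frac m{s_-}\le C\zeta A(t_-).$$
The ages considered so far contribute at most $(\varepsilon+C\zeta)L$ to $\int|\hat U-U|$.

At a rough $t$ we still have $\hat s\ge s_-/2$, so both $\hat U(t)$ and $U(t)$ are at most $Cm/s_-$. For $l\ge0$ put
$$I_l=\{u:G_1(u)\le1-\theta,\ 2^l\le s(u)<2^{l+1}\},$$
and let $b_l=\sup I_l$, with $b_l=0$ if $I_l$ is empty. By (7), there is a constant $C_0$ with $G_j\le C_0(p2^l)^j$ on $I_l$. Let $f_j=\min\{G_j/(p2^l)^j,\ C_0+1\}$.

If $t$ is rough and $u=t_-\in I_l$, then $f_j(\beta^2u)-f_j(u)\ge\zeta$ for some $j$. Each $f_j$ is nondecreasing, and
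$$\int_0^{b_l}\big(f_j(\beta^2u)-f_j(u)\big)\,du\le(\beta^2-1)(C_0+1)\,b_l.$$
These rough ages therefore have measure at most $C(\beta-1)b_l/\zeta$. Moreover,
$$m\sum_lb_l2^{-l}\le\int_{\{G_1\le1-\theta\}}\frac{4m}{s(u)}\,du\le\frac{4L}{\theta^2}.$$
All rough ages together contribute at most $C(\beta-1)L/\zeta$.

The ages below $\varepsilon h$ contribute at most $\varepsilon hm\le\varepsilon L$ to $\int U$. Choosing $\zeta$ and then $\beta-1$ small gives
$$\Big|\hat S-S_{\rm obs}-\int_0^HU(t)\,dt\Big|\le4\varepsilon L.$$

*Step 4: fluctuations of the target.* Let $V(t)$ be the number of lineages of age $t$ with no sequenced member. It is a sum of independent indicators, so $\mathbb E|V(t)-U(t)|\le\min(2U(t),\sqrt{U(t)})$.

Apply (8) with an arbitrary $\varepsilon'>0$ and its corresponding $\theta'$. Either $U\le\varepsilon'A$, or (3) gives $A\ge n(1-G_1)\ge3\theta'n$. Hence $\mathbb E|V(t)-U(t)|=o(A(t))$, uniformly in $t$ and in the genealogy.

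Given the sample, $S-S_{\rm obs}\sim\mathrm{Poi}(\int V)$. Since $L\ge hm\to\infty$, it follows that $S-S_{\rm obs}=\int U+o_{\mathbb P}(L)$ and $S=L+o_{\mathbb P}(L)$, uniformly. ∎

### S4 Random genealogies and proof of Theorem 3.2

In all lower bounds we may pass to subsequences. We may also increase $p$, since samples can be thinned. Norms of signed measures are total variation ($\ell_1$) norms.

A *shape* $\Gamma(q_1,t_1;q_2,t_2;t_3)$, with $t_1\le t_2\le t_3\le H$, assigns a random genealogy to any finite family of individuals. Each member receives two independent uniform labels, in $[q_1]$ and $[q_2]$. The value $q=\infty$ means that all labels differ. Two members share a lineage

- at no age before $t_1$;
- on $[t_1,t_2)$ if both labels agree;
- on $[t_2,t_3)$ if their second labels agree;
- always on $[t_3,H)$.

Let $\Gamma^{(j)}$ be the law of the mutation data of $j$ members, and extend this notation linearly to signed measures on shapes.

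A *type* is a pair $(x,\Gamma)$ with $x\ge0$. Given a law $\pi$ on types, draw $M$ independent types. Each of the $m$ individuals independently joins family $i$ with probability proportional to $x_i$. Different families never merge. With $\lambda=2n/M$, define
$$\mathcal L(\pi)=\int\sum_{j\ge0}\mathrm{poi}(\lambda x;j)\,\Gamma^{(j)}\,d\pi,$$
where $\mathrm{poi}(u;j)=e^{-u}u^j/j!$.

**Lemma S.1.** *Let $M,n\to\infty$, and suppose that $\mathbb Ex\to1$ and $\mathbb Ex^2=O(1)$ under both $\pi_0$ and $\pi_1$. The support is not learnable if the following hold:*

*(i) $M\|\mathcal L(\pi_1-\pi_0)\|\to0$;*

*(ii) $L/(hm)$ converges in probability to different constants under the two laws;*

*(iii) under each law, the genealogy belongs to $\mathcal G_\alpha(m,h,d)$ with probability at least $3/4$.*

*Proof.* Let individuals arrive in family $i$ at rate $x_i$ for a time $\lambda$. The resulting data have law $\mathcal L(\pi)^{\otimes M}$, and with probability tending to one there are at least $1.5n$ arrivals. Keeping the first $\mathrm{Bin}(m,p)$ arrivals reproduces the actual sample, up to an event of vanishing probability. By (i), the two sample laws are at total variation distance $o(1)$. By (ii) and (iii), learnability would identify the law with probability at least $3/4-o(1)$ in both cases, a contradiction. ∎

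We need two elementary bounds. First, suppose a signed measure $\sigma$ on $[0,\infty)$ has vanishing moments of all orders $j$ with $j_0\le j<J$. Then
$$\sum_{j\ge j_0}\Big|\int\mathrm{poi}(\lambda x;j)\,d\sigma\Big|\le\frac{(2\lambda)^J}{J!}\int x^J\,d|\sigma|.\tag{10}$$
This is Taylor's theorem for $u\mapsto(\mathrm{poi}(u;j))_{j\ge j_0}$. That map vanishes to order $j_0$ at $0$, and its $J$th derivative has norm at most $2^J$.

Second, if $W$ is binomial with mean at most $\mu$, and $b\ge1$, then
$$\mathbb E\exp\big((W/b)^\alpha\big)\le\exp\big(3(1+\mu/b)^\alpha\big).\tag{11}$$
Indeed, with $v=1+\mu/b$, concavity gives $(W/b)^\alpha\le v^\alpha+v^{\alpha-1}W/b$, and $\mathbb Ee^{zW}\le e^{2z\mu}$ for $0\le z\le1$.

**Lemma S.2.** *Let $\sigma$ be a fixed signed measure on $[0,\infty)$ with $\int e^{-x}d\sigma\ne0$ and $\int e^{6x^\alpha}d|\sigma|<\infty$. Suppose its moments of order less than $J=J_m\ge2$ vanish, $n\to\infty$, and*
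$$m\,\frac{(4p)^J}{J!}\int x^Jd|\sigma|\to0.$$
*Then the support is not learnable.*

*Proof.* Scale $\sigma$ so that its positive and negative parts $\sigma_1,\sigma_0$ are probability laws. They have a common mean $\mu$. Take $M=m$ and $H=2h$.

Under $\pi_b$, with a small fixed probability $\delta$ a family has $x\sim\sigma_b$ and merges completely at age $0$. Otherwise it never merges and has $x=(1-\delta\mu)/(1-\delta)$. Condition (i) follows from (10) with $j_0=0$.

The number of lineages does not depend on $t$, and moving one individual changes it by at most one. By the Efron–Stein inequality and the law of large numbers,
$$A/m\to1-\delta\mu+\delta\int(1-e^{-x})\,d\sigma_b$$
in probability. The two limits differ, and both exceed $1/2$ for small $\delta$. This gives (ii), together with $L\ge hm$ and $1\le\bar w\le2$ with probability tending to one.

The left side of (1) is then at most $\log2+\frac2m\sum_ce^{w_c^\alpha}$. By (11), its expectation on the event $\sum_ix_i\ge m/2$ is at most $\log 2+2e+O_\sigma(\delta)$. For small $\delta$, Markov's inequality gives (iii) with an absolute $\kappa_0$. ∎

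*Proof of Theorem 3.2.* Take $1/p=(\log m)^{1+\gamma}$, and choose $a\in(\alpha,1/2)$ with $1/a<2+\gamma$. Consider Stieltjes' measure
$$d\sigma=e^{-x^a\cos\pi a}\sin(x^a\sin\pi a)\,dx.$$
All its moments vanish, because
$$\int_0^\infty x^j\exp(-e^{i\pi a}x^a)\,dx=(-1)^{j+1}\int_0^\infty x^je^{-x^a}dx$$
is real. Its Laplace transform is not identically zero, so after a dilation $\int e^{-x}d\sigma\ne0$. Also $\int x^Jd|\sigma|\le(CJ^{1/a})^J$.

For $J=\lceil2\log m\rceil$ we have $pJ^{1/a-1}\to0$. The quantity in Lemma S.2 is at most $m(C'pJ^{1/a-1})^J$, which tends to zero. ∎

### S5 Proof of Theorem 3.1

The support is never learnable when $p\le m^{-\gamma}$ for a fixed $\gamma\in(0,1)$. To see this, apply Lemma S.2 with $p=m^{-\gamma}$, $J=\lceil2/\gamma\rceil$ and $\sigma=\sum_i(-1)^i\binom Ji\delta_i$. This settles all subsequences on which $K\ge c\log m$. From now on $K=o(\log m)$, and hence $h=o(\log m)$.

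**Lemma S.3.** *For each $J\ge2$ there are an integer $j_0\le\min(J,C\log J)$ and a signed measure $\omega$ on $[1,\infty)$ such that*
$$\int x^jd\omega=1\quad(j_0\le j<J),\qquad\int e^{6\sqrt x}\,d|\omega|\le1/J.$$

*Proof.* Let $j_0=\lceil C'\log J\rceil$ with $C'$ a large absolute constant. If this is at least $J$, take $j_0=J$ and $\omega=0$.

Otherwise let $Q\ne0$ lie in the span of $x^{j_0},\dots,x^{J-1}$. Put $f(z)=Q(z^2)$, normalized so that $\sup_{u\in\mathbb R}|f(u)|e^{-6|u|}=1$. By (F3), $|f(u)|\le e^{6J}(2|u|/J)^{2J}$ for $|u|\ge J$. Hence
$$\int_{|u|>4}u^{-2}\log^+|f(u)|\,du=O(\log J),$$
while $\log^+|f|\le24$ on $[-4,4]$.

In each half-plane, $\log|f|$ is bounded by the Poisson integral of its boundary values. Thus $|f|\le J^{O(1)}$ on $|z|=2$. The zero of order $2j_0$ at the origin gives $|f|\le4^{-j_0}J^{O(1)}\le1/J$ on $|z|\le1$.

The normalizing supremum is therefore attained at some $|u|\ge1$, and
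$$|Q(1)|\le J^{-1}\sup_{x\ge1}|Q(x)|e^{-6\sqrt x}.$$
The Hahn–Banach and Riesz theorems in $C_0[1,\infty)$ produce $\omega$. ∎

*Step 1: parameters.* Put $\ell=\log m/K$ in case (a), and $\ell=\log(e\log m/K)$ in cases (b) and (c). In all cases $1\le\ell=O(\log\log m)$. Define
$$y=\frac{\log m}{d_*},\qquad D=\min\Big(d,\frac{\log m}\ell\Big),\qquad z=\frac{\log m}{\ell D}=\max(1,y/\ell).$$
Since $\ell\le\log m/K=O(\sqrt{\log m/h})$, eventually $D\ge2h$. Compare
$$K'=\sqrt{\frac hD}\,\frac{\log m}{\log(ez)}=\sqrt{h\log m}\,\frac{\sqrt{\ell z}}{\log(ez)}\qquad\text{with}\qquad K=\sqrt{h\log m}\,\frac{\sqrt y}{\log(ey)}.$$
As $z\le y$, we always have $K'\le2\sqrt\ell\,K$. In cases (a) and (b) we have $\ell^2=O(y)$, which gives $K'=O(K)$.

Let $K^+=K$ in (a) and (b), and $K^+=\sqrt\ell\,K$ in (c). Then $K'=O(K^+)$ and $K^+=o(\log m)$. It suffices to rule out learnability when $\log(1/p)=\gamma K^+$, for each fixed $\gamma>0$. Put
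$$B=\lceil p^{-1/2}\rceil,\qquad M=\lfloor m/B\rfloor,\qquad J=\Big\lceil\frac{8\log m}{\log(1/p)}\Big\rceil.$$
Then $e^{c\sqrt{\log m}}\le B=m^{o(1)}$, $\lambda\le3\sqrt p$, $J\to\infty$ and $J=O(\log m/K)$.

In case (a), take $j_0=J$ and $\omega=0$. Otherwise take them from Lemma S.3. In every case $j_0=O(\ell)$. For $\sigma=\delta_1-\omega$, (10) gives
$$\sum_{j\ge j_0}\Big|\int\mathrm{poi}(\lambda x;j)\,d\sigma\Big|\le2(6\sqrt p)^J(2J)^{2J}\le p^{J/4}\le m^{-2}.\tag{12}$$

*Step 2: imitating recent mergers.* Let $H=D$ and $t_0=(1+\rho)h$, where the constant $\rho\in(0,1/4]$ is chosen below. For $0\le r\le D/4$, put
$$\Gamma_{q,r}=\Gamma(\infty,0;\,q,h+r;\,t_0+r).$$
We compare $\Gamma_1=\Gamma_{B,0}$ with $\Gamma_0=\Gamma_{\infty,0}$.

We claim that there is a signed measure $\nu$ on shapes, of total mass zero, with
$$\|\nu\|\le B^{-1/2},\qquad\big\|\Gamma_1^{(j)}-\Gamma_0^{(j)}-\nu^{(j)}\big\|\le2m^{-2}\quad(j<j_0).\tag{13}$$
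Each shape in its support has no merger before $t_0$ and at most $j_0^2$ lineages from $t_0$ on. We build $\nu$ by three interpolations.

The first is in the age. Given the labels of $j<j_0$ members, the data are independent Poisson counts, one for each set of carriers. Their means are affine in $r$, with absolute slopes summing to at most $j+1$. The $N$th derivative of $r\mapsto\Gamma_{q,r}^{(j)}$ thus has norm at most $(2j_0)^N$.

Interpolate at the $N$ Chebyshev extreme points $r_i$ of $[\rho h,D/4]$ and evaluate at $0$. The Lagrange weights $\lambda_i$ do not depend on $q$ or $j$, and they satisfy
$$\Big\|\Gamma_{q,0}^{(j)}-\sum_i\lambda_i\Gamma_{q,r_i}^{(j)}\Big\|\le\Big(\frac{ej_0D}N\Big)^N,\qquad\sum_i|\lambda_i|\le T_{N-1}\Big(1+\frac{16\rho h}D\Big)\le e^{6N\sqrt{\rho h/D}}.$$
Take $N=\lceil C_1\log m/\log(ez)\rceil$. Choose the constant $C_1\ge4$, independently of $\rho$, so large that $N/(ej_0D)\ge\sqrt{ez}$. The error is then at most $m^{-2}$. The sum of weights is $\exp(O(\sqrt\rho\,K'))$, and we fix $\rho$ so that it is at most $B^{1/4}$.

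The other two interpolations are in the numbers of labels. Uniform labels in $[q]$ induce a given partition of $[j]$ into $b$ blocks with probability $q^{-j}(q)_b$. This is a polynomial in $1/q$ of degree less than $j_0$, and it remains valid at $q=\infty$.

Let $E_1,\dots,E_{j_0}$ be the Lagrange basis at the nodes $1,1/2,\dots,1/j_0$. These polynomials and their derivatives are bounded on $[0,1]$ by $j_0^{O(j_0)}=B^{o(1)}$. For $j<j_0$ and $r\ge\rho h$ we have the exact identities
$$\Gamma_{B,r}^{(j)}-\Gamma_{\infty,r}^{(j)}=\sum_{q\le j_0}\big(E_q(1/B)-E_q(0)\big)\Gamma_{q,r}^{(j)},$$
$$\Gamma_{q,r}^{(j)}=\sum_{q'\le j_0}E_{q'}(0)\,\Gamma(q',t_0;\,q,h+r;\,t_0+r)^{(j)}.$$
The coefficients in the first identity sum to zero, and their absolute values sum to at most $B^{-1+o(1)}$. Composing the three expansions gives $\nu$ with $\|\nu\|\le B^{-3/4+o(1)}$, which proves (13).

*Step 3: the two laws.* The signed measure
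$$\Lambda=\sigma\otimes(\delta_{\Gamma_1}-\delta_{\Gamma_0}-\nu)$$
has total mass zero, and its positive and negative parts each have mass $1+o(1)$. Normalize them to obtain $\pi_1$ and $\pi_0$. Using (13) for $j<j_0$ and (12) for $j\ge j_0$ gives $\|\mathcal L(\Lambda)\|=O(m^{-2})$. This is condition (i) of Lemma S.1.

Under $\pi_b$ we have $x\ge1$, $\mathbb Ex\to1$ and $\mathbb Ex^2=O(1)$. The type is $(1,\Gamma_b)$ with probability $1-o(1)$, and shapes from $\nu$ have probability $O(B^{-1/2})$. The following statements hold with probability tending to one.

- For $t<h$, $A(t)=m$.
- For $h\le t<t_0$, $A(t)/m$ is $1-o(1)$ under $\pi_0$. Under $\pi_1$ it is $1-e^{-1}+o(1)$, the occupied fraction when $(1+o(1))m$ individuals fall into $(1+o(1))m$ equally likely classes.
- Every family has at least $B/2$ members, by the Chernoff bound.
- For $t\ge t_0$, the families with shapes from $\nu$ contain at most $MB^{-1/3}$ lineages, and every other family is a single lineage. Thus $\bar w(t)=(1+o(1))B$.

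The ages $t\ge t_0$ contribute at most $2MD=o(m)$ to $L$. So $L\ge hm$, and $L/(hm)$ tends to $1+\rho$ under $\pi_0$ and to $1+\rho(1-e^{-1})$ under $\pi_1$. This is (ii).

It remains to check balance. We work on the events above and on $\sum_ix_i\ge0.9M$.

Before $t_0$ we have $1\le\bar w\le2$. Each lineage is a singleton or one of at most $MB$ label classes, whose sizes are conditionally binomial with means at most $2x_i$.

From $t_0$ on, the logarithmic part of (1) is at most $\log3+B^{-1/3}\log(2B)$. For the exponential part, bound each lineage by its whole family. The family size is conditionally binomial with mean at most $2Bx_i$.

Apply (11) with $b=1$ in the first period and $b=B/2$ in the second. The expected supremum over $t$ of the left side of (1) is at most an absolute constant times
$$\big(1+j_0^2\|\nu\|\big)\int e^{6x^\alpha}d|\sigma|=e^6+o(1).$$
Here we used $\omega=0$ in case (a), and $\alpha=1/2$ otherwise. Markov's inequality gives (iii), and Lemma S.1 completes the proof. ∎

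### S6 Proof of Proposition 3.3

Suppose $p\log m\to0$ along a subsequence. Choose integers $W\le\log^3m$ with $W/\log^2m\to\infty$ and $pW\le\log m$.

For $1\le w\le W$, consider the genealogy of height $2h$ that consists of singletons until age $h$, when $\lfloor m/w\rfloor$ groups of size $w$ merge. It belongs to the class for large $m$, and $L\le2hm$.

Put $b(w)=\mathbb Eg(\mathrm{Bin}(w,p))$. The bias is $o(hm)$ on all these genealogies. Using this first for $w=1$ and then for general $w$ gives $b(w)=1+o(w)$ uniformly. The conditional variance given the sample yields
$$h\lfloor m/w\rfloor\,\mathbb E\big(g(\mathrm{Bin}(w,p))-1\big)^2=o(h^2m^2),$$
so $\mathbb Eg(\mathrm{Bin}(w,p))^2\le m^3$.

Let $J=\lceil10\log m\rceil$. Then $\mathbb P(\mathrm{Bin}(w,p)>J)\le m^{-13}$. By Cauchy–Schwarz,
$$b(w)=(1-p)^wR(w)+o(1),$$
where $R$ is a polynomial of degree at most $J$ with $R(0)=0$. It follows that $|R(w)|\le m^3$ for $w=1,\dots,W$.

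Replacing $(1-p)^w$ by its Taylor polynomial in $w$ of degree $2J$ changes the product by $o(1)$. Dividing by $w$, we obtain a polynomial of degree at most $3J$ that equals $1/w+o(1)$ at $w=1,\dots,W$. By (F4), $J\ge c\sqrt W$, which contradicts the choice of $W$. ∎
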